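\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Aff}{Aff}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Pontryagin principles by a single extension]{Discrete-time Pontryagin principles by a single Hahn--Banach extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Pontryagin principles of Bachir and Blot for infinite-horizon discrete-time problems in Banach spaces, with a necessary correction to one of them. All the multipliers come from one Hahn--Banach extension in a space of finitely supported sequences. We keep their assumptions of differentiability, convexity and surjectivity, and we remove separability. For difference inequations, when the positive cone has an interior point, we need no assumption of codimension. For difference equations we keep their assumption of finite codimension at one date, and we require each control set to have an interior point in its closed affine hull. The original proof tacitly uses a stronger condition, and an example shows that the statement is false if no such condition is imposed.
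\end{abstract}
\maketitle
\noindent M.S.C. 2020: 49K21, 49K27, 93C55, 46A22.

\section{Introduction}
Let $X$ and $U$ be real Banach spaces. For each $t\in\N$ we are given sets $X_t\subset X$ and $U_t\subset U$, a mapping $f_t:X_t\times U_t\to X_{t+1}$ and a function $\phi_t:X_t\times U_t\to\R$. The state evolves according to the equation
\begin{equation}\label{eq}
x_{t+1}=f_t(x_t,u_t),\quad t\in\N,
\end{equation}
or, when $X$ is ordered by a closed convex pointed cone $X_+$, according to the inequation
\begin{equation}\label{ineq}
x_{t+1}\le f_t(x_t,u_t),\quad t\in\N.
\end{equation}
Fix $\sigma\in X_0$. A process $(x,u)\in\prod_tX_t\times\prod_tU_t$ is \emph{admissible} if $x_0=\sigma$ and if it satisfies the system under consideration. We call an admissible process $(\hat x,\hat u)$ \emph{optimal} if it has at least one of the following properties.
\begin{itemize}
\item[$({\bf P}_1)$] The series $\sum_t\phi_t(\hat x_t,\hat u_t)$ converges, and its sum is maximal among the admissible processes whose series converges.
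\item[$({\bf P}_2)$] $\limsup_{T\to\infty}\sum_{t=0}^T(\phi_t(\hat x_t,\hat u_t)-\phi_t(x_t,u_t))\ge0$ for every admissible $(x,u)$.
\item[$({\bf P}_3)$] $\liminf_{T\to\infty}\sum_{t=0}^T(\phi_t(\hat x_t,\hat u_t)-\phi_t(x_t,u_t))\ge0$ for every admissible $(x,u)$.
\end{itemize}

Bachir and Blot state Pontryagin principles for these problems in \cite[Theorems 2.2 and 2.3]{BB16}; we always refer to the arXiv versions of \cite{BB16} and \cite{BB17}. They follow the reduction to finite horizon of Blot and Chebbi \cite{BC} (see also \cite{BH,BB15}). They prove that the linearized truncated constraints have closed range, apply a multiplier rule from \cite{Ja} at each horizon, estimate the resulting multipliers, and extract a weak-star limit by a diagonal process. Their main task is to show that this limit is not zero. It is done with a Baire category lemma for families of subadditive functions, which extends a lemma in \cite[p.~142]{LY}. The sequel \cite{BB17} follows the same scheme under other assumptions, and the lemma of \cite{LY} also underlies the more recent multiplier rule of \cite{LLZZ}.

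The proof given here constructs no finite-horizon multipliers. The first-order variations up to the date $T$ form a convex cone $M_T$ in a space $Y_T$. Optimality gives $M_T\ne Y_T$. Solving the linearized system gives $M_T+E=Y_T$, where $E$ is finite-dimensional and \emph{does not depend on $T$}. We then choose a nonzero functional on $E$ and extend it once to $\bigcup_TY_T$. The coordinates of the extension are the multipliers, and they are nontrivial by construction. The closed-range lemmas, the multiplier rule, the estimates, the weak-star compactness and the lemma on subadditive functions are no longer needed. We use only the theorem of Hahn--Banach, the open mapping theorem and the theorem of Lyusternik, which already underlie the multiplier rule quoted in \cite{BB16}.

Separating a cone of variations is a classical way to obtain multipliers (see \cite{ZK,Ja}), and the extension argument is due to M.~Riesz \cite{Ri}. A backward solution of the linearized system appears in \cite[Lemma 4.2]{BB17}. Our contribution is the observation that the assumptions of \cite{BB16} yield the hypothesis of Riesz's theorem for all horizons at once.

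Section 2 states the principles and explains the correction. Section 3 contains the extension lemma, Section 4 the two properties of the cones $M_T$, and Section 5 the end of the proof. Section 6, on which the proof does not depend, gives the counterexample and determines exactly when the uncorrected conclusion holds.

\section{The Pontryagin principles}
We write $\N_*=\N\setminus\{0\}$, and $\Int$ and $\Aff$ for the interior and the affine hull. Our cones contain $0$. Given an admissible process $(\hat x,\hat u)$, we set
\[
A_t:=D_1f_t,\qquad B_t:=D_2f_t,\qquad a_t:=D_1\phi_t,\qquad b_t:=D_2\phi_t,
\]
the partial differentials being taken at $(\hat x_t,\hat u_t)$. We denote by $C_t:=\overline{\R_+(U_t-\hat u_t)}$ the tangent cone of $U_t$ at $\hat u_t$, and by $V_t$ the closed linear span of $U_t-\hat u_t$.

The first six conditions below are those of \cite{BB16}, with the convexity of $U_t$ included in (A1). Conditions (A2) and (A5) are listed only for comparison.
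\begin{enumerate}
\item[(A1)] Each $X_t$ is nonempty and open, and each $U_t$ is nonempty and convex.
\item[(A2)] The space $X$ is separable.
\item[(A3)] At $(\hat x_t,\hat u_t)$, each $\phi_t$ is Fr\'echet differentiable and each $f_t$ is continuously Fr\'echet differentiable.
\item[(A4)] For $t\in\N_*$, the set $\{A_th+B_tv: h\in X,\ v\in C_t,\ \|(h,v)\|\le1\}$ is a neighborhood of $0$ in $X$.
\item[(A5)] Each $B_t(U)$ is closed and of finite codimension in $X$.
\item[(A6)] For some $s\in\N$, the cone $B_s(C_s)$ contains a closed convex set $K$ which has an interior point in $\Aff(K)$, and $\overline{\Aff(K)}$ has finite codimension in $X$.
\item[(A7)] Each $U_t-\hat u_t$ has an interior point in $V_t$.
\end{enumerate}
As in \cite{BB16}, (A3) refers to extensions of $\phi_t$ and $f_t$ to a neighborhood of $(\hat x_t,\hat u_t)$ in $X\times U$. We denote these extensions by the same letters.

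\begin{remark}\label{rem}
Condition (A7) holds when each $U_t$ has a nonempty interior or is finite-dimensional; $\hat u_t$ may be a boundary point. Theorem 2.2 of \cite{BB16} is stated under (A1)--(A6) alone, and in that form it is false (Example \ref{ex}). Its proof applies \cite[Theorem 4.4]{BB16}, in which the convex constraint set must have a nonempty interior. That proof therefore needs $\Int U_t\neq\emptyset$ for all $t$, which implies (A7).
\end{remark}

We begin with the principle for the equation.

\begin{theorem}\label{thmE}
Let $(\hat x,\hat u)$ be optimal for the system \eqref{eq}. Assume {\rm(A1)}, {\rm(A3)}, {\rm(A4)}, {\rm(A6)} and {\rm(A7)}. Then there are $\lambda_0\in\R$ and $p_t\in X^*$, $t\in\N_*$, such that
\begin{enumerate}
\item[(1)] $(\lambda_0,p_t)\ne(0,0)$ for all $t\in\N_*$;
\item[(2)] $\lambda_0\ge0$;
\item[(3)] $p_t=p_{t+1}\circ A_t+\lambda_0a_t$ for all $t\in\N_*$;
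\item[(4)] $\langle\lambda_0b_t+p_{t+1}\circ B_t,\,u_t-\hat u_t\rangle\le0$ for all $t\in\N$ and $u_t\in U_t$.
\end{enumerate}
\end{theorem}

The principle for the inequation needs no correction.

\begin{theorem}\label{thmI}
Let $(\hat x,\hat u)$ be optimal for the system \eqref{ineq}. Assume {\rm(A1)}, {\rm(A3)}, {\rm(A4)} and $\Int X_+\ne\emptyset$. Then there are $\lambda_0\in\R$ and $p_t\in X^*$, $t\in\N_*$, which satisfy {\rm(1)--(4)} and $p_t\ge0$ for all $t\in\N_*$.
\end{theorem}

Compared with \cite{BB16}, both theorems dispense with (A2) and (A5), and the second also dispenses with (A6). Conclusion (1) is stated there for $t\ge s$. We prove the two theorems together.

\section{Preliminaries from Functional Analysis}
We use the Hahn--Banach theorem in its algebraic form: a real-valued sublinear function on a real vector space dominates a linear functional. We also use the following classical theorem; see \cite[Chapter 4]{Ja}.

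\begin{theorem}[Lyusternik]\label{lyu}
Let $g$ be a Fr\'echet differentiable mapping from a neighborhood of $0$ in a Banach space into a Banach space. Assume that $g(0)=0$, that $Dg$ is continuous at $0$ and that $Dg(0)$ is onto. If $Dg(0)z=0$, then there are $\varepsilon_n\to0^+$ and $z_n\to z$ such that $g(\varepsilon_nz_n)=0$.
\end{theorem}

The next lemma replaces the passage to the limit. The second paragraph of its proof is the standard proof of the extension theorem of M.~Riesz.

\begin{lemma}\label{key}
Let a real vector space $Y$ be the union of an increasing sequence of subspaces $Y_T$, and let $M_T\subset Y_T$ be an increasing sequence of convex cones. Suppose that $E$ is a finite-dimensional subspace of $Y$ and that, for all large $T$,
\[
M_T+E=Y_T\qquad\text{and}\qquad M_T\ne Y_T.
\]
Then some nonzero linear functional $\Lambda$ on $Y$ is nonpositive on every $M_T$.
\end{lemma}

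\begin{proof}
The convex cone $M:=\bigcup_TM_T$ satisfies $M+E=Y$. If $M$ contained $E$, then for large $T$ the cone $M_T$ would contain a basis of $E$ and its opposite, hence $E$, hence $M_T+E=Y_T$. So $M\cap E$ is a convex cone different from $E$. Since $\dim E<\infty$, there is a nonzero linear functional $\ell$ on $E$ with $\ell\le0$ on $M\cap E$.

For $y\in Y$ put
\[
\rho(y):=\inf\{\ell(e): e\in E,\ y-e\in M\}.
\]
This set is nonempty because $M+E=Y$. It is bounded below: fix $e'\in E$ with $-y-e'\in M$; then $y-e\in M$ implies $-e-e'\in M\cap E$, so $\ell(e)\ge-\ell(e')$. Thus $\rho$ is finite, and it is sublinear since $M$ is a convex cone. Let $\Lambda\le\rho$ be linear. Taking $e=0$ gives $\Lambda\le0$ on $M$. Taking $e=y$ gives $\Lambda\le\ell$ on $E$, so $\Lambda|_E=\ell\ne0$.
\end{proof}

\section{Cones of variations}
In this section and the next, either the assumptions of Theorem \ref{thmE} hold and $P:=\{0\}$, or those of Theorem \ref{thmI} hold and $P:=X_+$. In both cases the system reads $f_t(x_t,u_t)-x_{t+1}\in P$.

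Let $Z$ be the space of finitely supported sequences $z=(h_t,v_t)_{t\in\N}$ with $h_t\in X$, $v_t\in V_t$ and $h_0=0$. Let $Y$ be the space of pairs $(r,y)$, where $r\in\R$ and $y=(y_t)_{t\in\N}$ is a finitely supported sequence in $X$. Requiring the sequences to vanish for $t>T$ defines subspaces
\[
Z_T\cong X^T\times V_0\times\dots\times V_T\qquad\text{and}\qquad Y_T\cong\R\times X^{T+1},
\]
which are Banach spaces. The linear mapping $L:Z\to Y$ given by
\[
Lz:=\Big(\sum_{t}(a_th_t+b_tv_t),\ (A_th_t+B_tv_t-h_{t+1})_{t\in\N}\Big)
\]
sends $Z_T$ continuously into $Y_T$. We define convex cones, increasing with $T$, by
\begin{gather*}
\Gamma_T:=\{z\in Z_T: v_t\in C_t\text{ for all }t\},\qquad N_T:=\R_+\times P^{T+1}\subset Y_T,\\
M_T:=L(\Gamma_T)-N_T.
\end{gather*}

The first lemma uses neither optimality nor (A7).

\begin{lemma}\label{cover}
There is a finite-dimensional subspace $E$ of $Y$, containing $\R\times\{0\}$, such that $M_T+E=Y_T$ for all large $T$.
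\end{lemma}

\begin{proof}
By (A4) and homogeneity,
\begin{equation}\label{onto}
A_t(X)+B_t(C_t)=X\quad\text{for all }t\in\N_*.
\end{equation}
Moreover, there are $s\in\N$ and a finite-dimensional subspace $F$ of $X$ such that
\begin{equation}\label{codim}
B_s(C_s)-P+F=X.
\end{equation}
For the inequation, take $s=0$ and let $F$ be spanned by an interior point of $X_+$. For the equation, take $s$ and $K$ from (A6), and let $k$ be an interior point of $K$ in $\Aff(K)$. Being closed, $K-k$ contains a ball around $0$ of the space $W:=\overline{\Aff(K)}-k$. Hence $W\subset B_s(C_s)+\R k$, and we let $F$ be the sum of $\R k$ and a complement of $W$.

Put $E:=\{(r,y)\in Y: y_s\in F,\ y_t=0\text{ for }t\ne s\}$. Let $T\ge s$ and $(r,y)\in Y_T$. Set $h_0=h_{T+1}=0$ and consider the equations
\[
A_th_t+B_tv_t-h_{t+1}=y_t,\qquad v_t\in C_t.
\]
For $t=0,\dots,s-1$, solve them forward for $h_{t+1}$, with $v_t=0$. For $t=T,\dots,s+1$, solve them backward for $(h_t,v_t)$, using \eqref{onto}. All the $h_t$ are now fixed, and by \eqref{codim} some $v_s\in C_s$ satisfies the remaining equation up to an element of $F-P$:
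\[
y_s-(A_sh_s+B_sv_s-h_{s+1})\in F-P.
\]
Hence $(r,y)\in Lz-N_T+E$ with $z\in\Gamma_T$.
\end{proof}

The second lemma is the usual first-order argument, combined with the reduction to finite horizon of \cite{BC}.

\begin{lemma}\label{proper}
For all $T\in\N_*$ we have $M_T\ne Y_T$.
\end{lemma}

\begin{proof}
For $z$ near $0$ in $Z_T$ put
\begin{align*}
J(z)&:=\sum_{t=0}^T\phi_t(\hat x_t+h_t,\hat u_t+v_t),\\
g(z)&:=\big(f_t(\hat x_t+h_t,\hat u_t+v_t)-\hat x_{t+1}-h_{t+1}\big)_{0\le t\le T}.
\end{align*}
Then $g(0)\in P^{T+1}$, and $L=(DJ(0),Dg(0))$ on $Z_T$. The convex set
\[
Q:=\{z\in Z_T:\hat u_t+v_t\in U_t\text{ for all }t\}
\]
contains $0$, and $\Gamma_T=\overline{\R_+Q}$. For small $z\in Q$ we have
\begin{equation}\label{opt}
g(z)\in P^{T+1}\ \Longrightarrow\ J(z)\le J(0).
\end{equation}
Indeed, $(\hat x+h,\hat u+v)$ is then admissible, since the $X_t$ are open, and it agrees with $(\hat x,\hat u)$ after the date $T$. So each of $({\bf P}_1)$, $({\bf P}_2)$, $({\bf P}_3)$ gives $J(z)\le J(0)$. We now suppose that $M_T=Y_T$ and contradict \eqref{opt}.

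\emph{The inequation.} The cone $N_T$ has an interior point. This point lies in $L(\Gamma_T)-N_T$, so $Lz\in\Int N_T$ for some $z\in\Gamma_T$. By density and scaling we may take $z\in Q$. For small $\varepsilon>0$ we have $\varepsilon z\in Q$ and
\[
\big(J(\varepsilon z)-J(0),\,g(\varepsilon z)-g(0)\big)=\varepsilon(Lz+o(1))\in\Int N_T,
\]
which contradicts \eqref{opt}.

\emph{The equation.} Here $M_T=Y_T$ implies that $Dg(0)$ is onto. By (A7) there is $z'\in\Int Q$. Since $(1,0)-Lz'\in M_T$, there is $z''\in\Gamma_T$ such that
\[
DJ(0)(z'+z'')\ge1,\qquad Dg(0)(z'+z'')=0.
\]
Choose $\alpha\ge0$ and $q\in Q$ with $\alpha q$ so close to $z''$ that $z'+z''-\alpha q\in\Int Q$. By convexity,
\[
z:=\frac{z'+z''}{1+\alpha}=\frac{1}{1+\alpha}(z'+z''-\alpha q)+\frac{\alpha}{1+\alpha}\,q\in\Int Q.
\]
Theorem \ref{lyu} gives $\varepsilon_n\to0^+$ and $z_n\to z$ with $g(\varepsilon_nz_n)=0$. For large $n$ we have $z_n\in Q$, hence $\varepsilon_nz_n\in Q$, and $J(\varepsilon_nz_n)-J(0)=\varepsilon_n(DJ(0)z+o(1))>0$. This contradicts \eqref{opt}.
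\end{proof}

\section{The proof of the principles}
\begin{proof}[\bf Proof of Theorems \ref{thmE} and \ref{thmI}]
By Lemmas \ref{key}, \ref{cover} and \ref{proper}, there is a nonzero linear functional $\Lambda$ on $Y$ which is nonpositive on every $M_T$. Since the sequences in $Y$ are finitely supported, we can write
\[
\Lambda(r,y)=\lambda_0r+\sum_{t\in\N}p_{t+1}(y_t),
\]
where $\lambda_0\in\R$ and the $p_t$ are linear functionals on $X$.

\emph{Conclusions {\rm(2)}, {\rm(3)} and {\rm(4)}.} Since $\Lambda\ge0$ on every $N_T$, we have $\lambda_0\ge0$ and $p_t\ge0$ on $P$. For every $T$ and every $z\in\Gamma_T$,
\begin{equation}\label{lag}
\Lambda(Lz)=\sum_{t\ge1}(\lambda_0a_t+p_{t+1}\circ A_t-p_t)h_t+\sum_{t\ge0}(\lambda_0b_t+p_{t+1}\circ B_t)v_t\le0.
\end{equation}
Letting a single $h_t$ range over $X$, with all other coordinates zero, gives (3). Letting a single $v_t$ range over $C_t\supset U_t-\hat u_t$ gives (4).

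\emph{Conclusion {\rm(1)}.} Suppose that $\lambda_0=0$, and let $t\in\N_*$. By \eqref{lag},
\[
p_{t+1}(A_th+B_tv)\le p_t(h)\quad\text{for all }h\in X,\ v\in C_t.
\]
In view of \eqref{onto}, $p_t=0$ if and only if $p_{t+1}=0$. As $\Lambda\ne0$, no $p_t$ is zero.

\emph{Continuity of the $p_t$.} A linear functional which is bounded on one side on a nonempty open set is continuous. For the inequation this applies to $p_t$, which is nonnegative on $X_+$. For the equation it applies to $\Lambda\circ L$ on $Z_T$, since $\Gamma_T$ has an interior point by (A7). In that case $N_T\subset E$, so for large $T$ the continuous linear mapping
\[
S:Z_T\times E\to Y_T,\qquad S(z,e):=Lz+e,
\]
is onto by Lemma \ref{cover}. By the open mapping theorem it is open. Since $\dim E<\infty$, the functional $\Lambda\circ S$ is continuous. Hence $\Lambda$ is continuous on $Y_T$ for all large $T$, and every $p_t$ belongs to $X^*$.
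\end{proof}

\section{Appendix: The role of condition (A7)}
We first show that (A7) cannot be omitted from Theorem \ref{thmE}, even if (A2) and (A5) hold and the control sets are compact. The example adapts a classical fact: a Hilbert cube and a segment which meet at only one point may be impossible to separate.

\begin{example}\label{ex}
Let $X=U=X_t=\ell^2$, $\sigma=0$ and $f_t(x,u)=x+u$. Put $w:=(2^{-n})_{n\in\N}$ and
\begin{align*}
U_0&:=\{u:|u(n)|\le4^{-n}\text{ for all }n\}, & \phi_0(x,u)&:=0,\\
U_1&:=\{\alpha w:0\le\alpha\le1\}, & \phi_1(x,u)&:=\langle w,u\rangle,\\
U_t&:=\{0\}, & \phi_t(x,u)&:=-\|x\|^2\qquad(t\ge2).
\end{align*}
A process which is admissible for \eqref{eq} satisfies $x_t=u_0+u_1$ for $t\ge2$. No nonzero multiple of $w$ lies in $U_0$, so $u_0+u_1=0$ only for the zero process. Along every other admissible process the partial sums of the criterion tend to $-\infty$. Hence the zero process satisfies $({\bf P}_1)$, $({\bf P}_2)$ and $({\bf P}_3)$.

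Conditions (A1)--(A5) hold, since the data are smooth and $A_t$ and $B_t$ are the identity. The closed cone $C_0$ contains every finitely supported sequence, so $C_0=X$, and (A6) holds with $s=0$ and $K=X$.

Suppose that $\lambda_0$ and $p_t\in X^*$ satisfy (2), (3) and (4). By (4) at $t=0$, we have $p_1\le0$ on $C_0=X$, so $p_1=0$. Since every $a_t$ is zero, (3) gives $p_t=0$ for all $t$. Then (4) at $t=1$ gives $\lambda_0\|w\|^2\le0$, so $\lambda_0=0$. Thus all the multipliers vanish, and \cite[Theorem 2.2]{BB16} fails as stated. These data also satisfy the assumptions (H1)--(H6) of \cite[Theorem 2.1]{BB17}, so that statement needs an additional assumption as well.
\end{example}

Without (A7), the only possible failure is that of the multiplier rule in finite horizon. The next proposition shows that our construction yields the multipliers in every instance of \cite[Theorem 2.2]{BB16} in which they exist. It uses the open mapping theorem for cones (see \cite{ZK,JM}): if a continuous linear mapping between Banach spaces sends a closed convex cone onto the whole target space, then there is $c>0$ such that every $\eta$ in that space has a preimage in the cone of norm at most $c\|\eta\|$.

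\begin{proposition}\label{iff}
Let $(\hat x,\hat u)$ be admissible for \eqref{eq}. Assume {\rm(A1)}, {\rm(A3)}, {\rm(A4)} and {\rm(A6)}, and define $M_T$ with $P=\{0\}$. The following are equivalent.
\begin{itemize}
\item[(a)] There are $\lambda_0\in\R$ and $p_t\in X^*$, $t\in\N_*$, which satisfy {\rm(1)--(4)}.
\item[(b)] For all large $T$, some nonzero list $(\lambda_0^T,p_1^T,\dots,p_{T+1}^T)\in\R_+\times(X^*)^{T+1}$ satisfies {\rm(3)} for $1\le t\le T$ and {\rm(4)} for $0\le t\le T$.
\item[(c)] $M_T\ne Y_T$ for all large $T$.
\end{itemize}
\end{proposition}

\begin{proof}
Truncation shows that (a) implies (b). A list as in (b) defines a nonzero continuous functional on $Y_T$, which is nonpositive on $M_T$ by the identity in \eqref{lag}. So (b) implies (c).

Assume (c). Lemmas \ref{key} and \ref{cover} provide $\Lambda$, and Section 5 gives (1)--(4). Only the continuity of the $p_t$ needs another argument. For large $T$, the mapping $(z,\nu,e)\mapsto Lz-\nu+e$ sends the closed convex cone $\Gamma_T\times N_T\times E$ onto $Y_T$. So there is $c>0$ such that every $\eta\in Y_T$ can be written as $m+e$ with $m\in M_T$, $e\in E$ and $\|e\|\le c\|\eta\|$. Then $\Lambda(\eta)\le\Lambda(e)\le c\,\|\Lambda|_E\|\,\|\eta\|$, and $\Lambda$ is continuous on $Y_T$.
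\end{proof}

\end{document}
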